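# A Direct Proof of Strong NP-hardness for Worst-case Linear Optimization under $\ell_p$ Uncertainty, $1<p\le\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider worst-case linear optimization (WCLO), in which the right-hand side of a linear program ranges over an affine image of the unit $\ell_p$-ball. Luo, Ding, Peng, Jiang and Li showed, through an equivalent $\ell_q$-norm maximization problem, that WCLO is strongly NP-hard for every fixed $p\in(1,\infty)$. We give a short proof that needs no reformulation. From a 3SAT formula we write down a linear program that is solved by inspection, and one use of Hölder's inequality separates satisfiable formulas from unsatisfiable ones. The same instance serves for every real $p>1$ and for $p=\infty$. It also shows, without duality, that the norm maximization problem is strongly NP-hard for every fixed $q\in[1,\infty)$.

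*Key words:* worst-case linear optimization; norm maximization; satisfiability; computational complexity.

## 1. Introduction

Linear optimization (LO) problems often have to be assessed before their right-hand sides are known, and one then asks how large the optimal cost can become. This question occurs in two-stage robust optimization (cf. Ben-Tal et al. (2004)) and in the measurement of systemic risk (cf. Peng and Zhu (2015)).

In this paper we study the model

$$(\mathrm{WCLO}_p)\qquad \max_{\|u\|_p\le 1}\ \min_x\,\{c^Tx:\ Ax\le Qu+b_0,\ x\ge 0\},$$

where $A\in\mathbb R^{m\times n}$, $Q\in\mathbb R^{m\times r}$ with $r\le m$, $b_0\in\mathbb R^m$ and $c\in\mathbb R^n$. Throughout, $p\in(1,\infty]$ is fixed, and $q\in[1,\infty)$ is defined by $1/p+1/q=1$. Associated with the model is the norm maximization problem

$$\max\,\{\|Q^Ty\|_q+b_0^Ty:\ A^Ty\le c,\ y\le 0\}.\tag{1}$$

Peng and Zhu (2015) proved NP-hardness of the model for $p=2$. Luo et al. (2021, Theorem 1 and Proposition 3) proved that (1) and $(\mathrm{WCLO}_p)$ are strongly NP-hard when $1<p<\infty$, and they obtained NP-hardness for $p=\infty$ separately. They first show that the two problems have the same value. They then treat (1) by adapting Ge et al. (2011), whose reduction starts from 3-PARTITION. (Our description and numbering follow the main text of their submitted manuscript. We have not seen its online supplement.)

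Norm maximization has a longer history. Freund and Orlin (1985) proved hardness for the Euclidean norm, and Mangasarian and Shiau (1986) did so for integer exponents. Bodlaender et al. (1990) showed that hardness persists on parallelotopes. Recently, Das et al. (2026) obtained parameterized hardness on zonotopes for rational exponents greater than one. Like us, they encode a combinatorial problem in a convex piecewise linear function on a ball, though their aim requires a more elaborate construction.

The shortest route to the theorem that we know in the literature uses Hendrickx and Olshevsky (2010, Proposition 2.1). If $M$ is the oriented edge-vertex incidence matrix of a graph $G$, then

$$\max_{\|v\|_\infty\le1}\|Mv\|_q=2\,\mathrm{maxcut}(G)^{1/q},$$

because a convex function on a cube has a maximizing vertex. This identity is combined with the NP-completeness of unweighted MAX CUT, which Garey et al. (1976) derive from 3SAT by two gadget reductions. Duality then carries the result over to $(\mathrm{WCLO}_p)$.

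Our goal is a proof with none of these intermediate stages. We pass from 3SAT to $(\mathrm{WCLO}_p)$ in one step, by listing the ways to satisfy each clause. The proof uses no duality, no extreme points and no intermediate combinatorial problem, and it treats $p=\infty$ together with finite $p$. The hardness statements themselves are known, and the contribution is the argument. For problem (1) taken alone, our argument is comparable in length to the cut argument, and the saving lies in dispensing with the hardness of MAX CUT.

Two familiar ideas enter the proof. The first is that a comparison of two norms singles out the sign vectors. It underlies the classical results above, and Hendrickx and Olshevsky (2010, Section 5) state it explicitly. The second is to represent a constraint by its satisfying local assignments, which is standard in hardness of approximation (cf. Feige et al. (1996)).

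The paper is organized as follows. Section 2 gives the construction and the hardness results, and Section 3 concludes. Complete proofs are in the supplement that follows Section 3.

## 2. Hardness of the WCLO Model and of Norm Maximization

In this section we build one instance from a Boolean formula and evaluate both problems on it. The decision version of either problem asks whether the optimal value is at least $t^{1/q}$ for a given positive integer $t$. Strong NP-hardness means NP-hardness on instances whose data are integers bounded by a polynomial in the dimensions. Other conventions for handling the irrational values are covered in Section 2.3.

The only complexity result we use is the NP-completeness of 3SAT (Cook (1971), Karp (1972)). This is the problem of deciding whether a conjunction of clauses, each with at most three literals, is satisfiable.

### 2.1. The Model $(\mathrm{WCLO}_p)$ for $p\in(1,\infty]$

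Let $F$ be such a formula, with $r$ variables and $n\ge1$ nonempty clauses. We may assume that every variable occurs in $F$ and that no variable occurs twice in a clause. Truth values are written as $\pm1$. We use the following notation:

- $V_k$ is the set of variables in clause $k$;
- $S_k\subset\{-1,1\}^{V_k}$ is the set of the at most seven assignments that satisfy clause $k$;
- $d_i\in\{1,\dots,n\}$ is the number of clauses in which variable $i$ occurs.

Consider the LO problem

$$\begin{aligned}\varphi(u):=\min_{x\ge0}\ \ &x_1+\dots+x_n\\ \text{s.t.}\ \ &x_k\ \ge\ L_{k\sigma}(u):=\sum_{i\in V_k}\frac{\sigma_iu_i}{d_i},\qquad k=1,\dots,n,\ \ \sigma\in S_k.\end{aligned}\tag{2}$$

It is the inner problem of $(\mathrm{WCLO}_p)$ for the data

$$(Ax)_{k\sigma}=-x_k,\qquad (Qu)_{k\sigma}=-L_{k\sigma}(u),\qquad b_0=0,\qquad c=e,\tag{3}$$

where $e$ is the all-ones vector. Since $|V_k|\le|S_k|\le7$, we have $r\le m\le 7n$.

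Multiplying row $(k,\sigma)$ of $A$ and $Q$ by $\prod_{i\in V_k}d_i$ turns the data into integers of absolute value at most $n^3$. This leaves $\varphi$ unchanged and merely rescales the variables of (1). We may therefore work with (3) when proving strong NP-hardness.

The variables of (2) do not interact, so

$$\varphi(u)=\sum_{k=1}^n\max\Big\{0,\ \max_{\sigma\in S_k}L_{k\sigma}(u)\Big\}.\tag{4}$$

Let $\operatorname{sign}(u)\in\{-1,1\}^r$ be the vector of signs of $u$, with zero counted as positive. We read it as a truth assignment. We have

**Lemma 1.** *Let $u\in\mathbb R^r$. If $\operatorname{sign}(u)$ satisfies $F$, then $\varphi(u)=\|u\|_1$. Otherwise,*

$$\varphi(u)\le\|u\|_1-\frac1n\min_i|u_i|.$$

The maximizers of $\|u\|_1$ on the unit $\ell_p$-ball are the $2^r$ scaled sign vectors. Lemma 1 says that $\varphi$ keeps the maximum value at those that satisfy $F$ and loses it at the others. This leads to the main result.

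**Theorem 1.** *Fix $p\in(1,\infty]$. For the data (3), the optimal value of $(\mathrm{WCLO}_p)$ is $r^{1/q}$ if $F$ is satisfiable, and at most $(r-1/n)^{1/q}$ otherwise. Hence $(\mathrm{WCLO}_p)$ is strongly NP-hard.*

We remark that for $p=1$ the maximizers of $\|u\|_1$ may have zero coordinates, so Lemma 1 gives no gap. Indeed, $(\mathrm{WCLO}_1)$ is solvable in polynomial time (cf. Luo et al. (2021, Proposition 6)).

### 2.2. The $\ell_q$-Norm Maximization Problem for $q\in[1,\infty)$

We next turn to problem (1) with the same data. Put $w=-y$ and $z=Q^Ty$. The problem is then to maximize $\|z\|_q$ subject to

$$w\ge0,\qquad \sum_{\sigma\in S_k}w_{k\sigma}\le1\ \ \text{for all }k,\qquad z_i=\frac1{d_i}\sum_{k:\,i\in V_k}\ \sum_{\sigma\in S_k}w_{k\sigma}\sigma_i\ \ \text{for all }i.\tag{5}$$

Thus each clause spreads at most one unit of weight over its satisfying assignments, and $z_i$ averages the values that the clauses propose for variable $i$. Applying Lemma 1 to the vector $\operatorname{sign}(z)$ gives the following result.

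**Theorem 2.** *Fix $q\in[1,\infty)$. For the data (3), the optimal value of problem (1) is $r^{1/q}$ if $F$ is satisfiable, and at most $(r-1/n)^{1/q}$ otherwise. Hence problem (1) is strongly NP-hard.*

The feasible set is a product of simplices on which $Q^Ty$ is not identically zero. The hard instances therefore also meet Assumptions 1 and 2 of Luo et al. (2021).

### 2.3. Integer Thresholds and Finite Precision

Theorems 1 and 2 do not depend on the form chosen for the decision question. Their proofs show that, if $F$ is satisfiable, then the sign vector of any optimal $u$, or of $Q^Ty$ for any optimal $y$, satisfies $F$. So finding an optimal solution is also hard. The gap in the two theorems further yields

**Proposition 1.** *Fix $p\in(1,\infty]$. The following statements hold for both $(\mathrm{WCLO}_p)$ and problem (1).*

*(i) If $q$ is rational, then it is strongly NP-hard to decide whether the optimal value is at least a given integer.*

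*(ii) Unless $\mathrm P=\mathrm{NP}$, no algorithm computes the optimal value of instances with integer data to within $\pm\epsilon$ in time polynomial in the dimensions, the largest absolute value in the data, and $1/\epsilon$.*

Part (ii) does not require the exponent to be rational, or even computable.

## 3. Conclusions

We have reduced 3SAT directly to $(\mathrm{WCLO}_p)$ for every fixed $p\in(1,\infty]$, and to $\ell_q$-norm maximization for every fixed $q\in[1,\infty)$. One instance serves both problems and all these exponents. Its inner LO problem has a single decision variable in each constraint, so the difficulty comes entirely from the choice of the worst scenario.

## Supplemental Material: Proofs

**Proof of Lemma 1.** Let $s=\operatorname{sign}(u)$, $\mu=\min_i|u_i|$ and $h_k=\sum_{i\in V_k}|u_i|/d_i$. Variable $i$ occurs in $d_i$ clauses, so $\sum_kh_k=\|u\|_1$.

The $k$-th summand of (4) is at most $h_k$. If $s$ satisfies clause $k$, then the summand equals $h_k$, as the choice $\sigma=s|_{V_k}$ shows.

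If $s$ violates clause $k$, then each $\sigma\in S_k$ differs from $s$ at some $i\in V_k$. For this $i$ we have $\sigma_iu_i\le0$, and so $L_{k\sigma}(u)\le h_k-|u_i|/d_i\le h_k-\mu/n$. Since also $h_k-\mu/n\ge0$, the $k$-th summand is at most $h_k-\mu/n$. Summing over $k$ gives both claims. $\square$

**Proof of Theorem 1.** Let $\|u\|_p\le1$. By Hölder's inequality, every $a\in[0,1]^r$ satisfies

$$\sum_ia_i|u_i|\ \le\ \|a\|_q\ \le\ \Big(\sum_ia_i\Big)^{1/q}.\tag{6}$$

Lemma 1 and (6) with $a=e$ give $\varphi(u)\le r^{1/q}$. If $s$ satisfies $F$, then Lemma 1 shows that this bound is attained at the unit vector $u=r^{-1/p}s$, where $1/\infty=0$.

Suppose that $\operatorname{sign}(u)$ does not satisfy $F$, as is the case for every $u$ when $F$ is unsatisfiable. Take $a_j=1-1/n$ at one index $j$ minimizing $|u_j|$, and $a_i=1$ elsewhere. Lemma 1 and (6) give $\varphi(u)\le\sum_ia_i|u_i|\le(r-1/n)^{1/q}$.

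Thus (3), with threshold $t=r$, is a polynomial reduction from 3SAT. After the row scaling of Section 2.1, its data are polynomially bounded integers. $\square$

**Proof of Theorem 2.** Let $(w,z)$ satisfy (5), and let $s=\operatorname{sign}(z)$. By (5), $|z_i|\le1$ for all $i$. Hence

$$\|z\|_q^q\ \le\ \|z\|_1\ =\ s^Tz\ =\ \sum_k\sum_{\sigma\in S_k}w_{k\sigma}L_{k\sigma}(s)\ \le\ \varphi(s).$$

The last step follows from (4), because the weights of each clause are nonnegative and sum to at most one. By Lemma 1, $\varphi(s)$ equals $r$ if $s$ satisfies $F$, and is at most $r-1/n$ otherwise.

Conversely, let $s$ be any satisfying assignment. Set $w_{k\sigma}=1$ for $\sigma=s|_{V_k}$, and $w_{k\sigma}=0$ otherwise. Then $z=s$, so $\|z\|_q=r^{1/q}$. Strong NP-hardness follows as in Theorem 1. $\square$

**Proof of Proposition 1.** (i) Write $q=\alpha/\beta$ with fixed positive integers $\alpha,\beta$. Add $r^\alpha-r$ new variables to $F$, each in a unit clause of its own. This takes polynomial time and preserves satisfiability. The critical value in Theorems 1 and 2 becomes the integer $(r^\alpha)^{1/q}=r^\beta$.

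(ii) Fix an integer $N\ge q$ and put $\gamma=1/(Nnr)$. By the mean value theorem,

$$r^{1/q}-(r-1/n)^{1/q}\ \ge\ \frac{r^{1/q-1}}{qn}\ \ge\ \gamma.$$

Let $F_0$ consist of $r$ unit clauses on distinct variables. It is satisfiable, so its instance has value $r^{1/q}$. Run the supposed algorithm with $\epsilon=\gamma/5$ on the integer instances of $F_0$ and $F$. The two outputs differ by at most $2\gamma/5$ if $F$ is satisfiable, and by at least $3\gamma/5$ otherwise. This decides 3SAT in polynomial time. $\square$

## References

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Math. Program.* **99(2)** 351–376.

Bodlaender, H. L., P. Gritzmann, V. Klee, J. van Leeuwen. 1990. Computational complexity of norm-maximization. *Combinatorica* **10(2)** 203–225.

Cook, S. A. 1971. The complexity of theorem-proving procedures. *Proc. 3rd ACM Symposium on Theory of Computing* 151–158.

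Das, A., V. Froese, M. Grillo, D. Gupta, C. Hertrich, T. J. Logarajah, G. Loho, M. More, M. Stargalla. 2026. Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865.

Feige, U., S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. 1996. Interactive proofs and the hardness of approximating cliques. *J. ACM* **43(2)** 268–292.

Freund, R. M., J. B. Orlin. 1985. On the complexity of four polyhedral set containment problems. *Math. Program.* **33** 139–145.

Garey, M. R., D. S. Johnson, L. Stockmeyer. 1976. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* **1(3)** 237–267.

Ge, D., X. Jiang, Y. Ye. 2011. A note on the complexity of $L_p$ minimization. *Math. Program.* **129(2)** 285–299.

Hendrickx, J. M., A. Olshevsky. 2010. Matrix $p$-norms are NP-hard to approximate if $p\ne1,2,\infty$. *SIAM J. Matrix Anal. Appl.* **31(5)** 2802–2812. arXiv:0908.1397.

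Karp, R. M. 1972. Reducibility among combinatorial problems. R. E. Miller, J. W. Thatcher, eds., *Complexity of Computer Computations*. Plenum, New York, 85–103.

Luo, H., X. Ding, J. Peng, R. Jiang, D. Li. 2021. Complexity results and effective algorithms for worst-case linear optimization under uncertainties. *INFORMS J. Comput.* **33(1)** 180–197.

Mangasarian, O. L., T.-H. Shiau. 1986. A variable-complexity norm maximization problem. *SIAM J. Algebraic Discrete Methods* **7(3)** 455–461.

Peng, J., T. Zhu. 2015. A nonlinear semidefinite optimization relaxation for the worst-case linear optimization under uncertainties. *Math. Program.* **152** 593–614.
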